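\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\title{Catalogues of Learnable Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Inductive Inference, Learning Theory, Computable Numberings, Turing Degrees}
\subjclass[2020]{Primary 03D80, 68Q32; Secondary 03D45}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem*{Main}{Main Theorem}

\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\INIT}{\mathrm{INIT}}
\newcommand{\content}{\operatorname{content}}

\begin{document}

\begin{abstract}
We ask whether the learnable uniformly computably enumerable families can be effectively listed, if one code for each family is enough. For finite learning they can. For learning in the limit, an oracle $A$ enumerates such a list exactly when $A\oplus\emptyset''$ computes $\emptyset'''$. For behaviorally correct learning and for anomalous learning in the limit, it does so exactly when $A\oplus\emptyset''$ computes $\emptyset^{(4)}$. We also determine the oracles required when finite members are disregarded, and when only uniformly computable families are listed. These two variants separate behaviorally correct from anomalous learning in opposite directions, although the two index sets are computably isomorphic.
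\end{abstract}

\maketitle

In Gold's model of learning~\cite{gold}, a machine reads an enumeration of a computably enumerable ($c.e.$) set and conjectures codes for it. There are four standard criteria of success. TxtFin-learning requires the first conjecture to be right. TxtEx-learning requires convergence to a correct code. TxtBC-learning requires almost all conjectures to be correct, and TxtEx$^*$-learning requires convergence to a code for a finite variant of the set. A family is learnable if one machine succeeds on all of its members.

Beros~\cite{beros} measured how hard it is to recognize learnability from a code for a uniformly computably enumerable ($u.c.e.$) family. The index set is $\Sigma^0_3$-complete for TxtFin, $\Sigma^0_4$-complete for TxtEx, and $\Sigma^0_5$-complete for both TxtBC and TxtEx$^*$. The vacillatory criteria were later classified in~\cite{beros2}.

An index set contains every code for every learnable family, however badly chosen. Someone who wants to describe the learnable families needs only one code for each. We therefore ask whether learnability has an effective syntax: \emph{is there a programming language in which exactly the learnable families can be written?} Call a set of codes a \emph{catalogue} if it names all the learnable $u.c.e.$ families and no others. Equality of families is $\Pi^0_4$, so a $c.e.$ catalogue would give a $\Sigma^0_5$ description of the index set. All four index sets have such descriptions, so the completeness theorems leave the question open in every case. We know of no earlier treatment of it.

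We answer the question together with two variants. In the first, each learnable family need only be matched on its infinite members. In the second, we list only the uniformly computable, or \emph{indexed}, families studied by Angluin~\cite{angluin}. Definition~\ref{catDef} makes the three notions precise.

\begin{Main}
For each criterion and each kind of catalogue, there is a catalogue that is $c.e.$ in the oracle $A$ if and only if $A$ satisfies the condition shown.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & catalogue & modulo finite sets & indexed \\ \hline
TxtFin & any $A$ & any $A$ & any $A$ \\
TxtEx & $\emptyset'''\leq_T A\oplus\emptyset''$ & any $A$ & any $A$ \\
TxtBC & $\emptyset^{(4)}\leq_T A\oplus\emptyset''$ & any $A$ & $\emptyset^{(4)}\leq_T A\oplus\emptyset'''$ \\
TxtEx$^*$ & $\emptyset^{(4)}\leq_T A\oplus\emptyset''$ & $\emptyset^{(4)}\leq_T A\oplus\emptyset'''$ & any $A$
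\end{tabular}
\end{center}
\end{Main}

Thus the complexity of TxtFin disappears under a good choice of codes. The other three levels found by Beros survive every choice: TxtEx has no $\Sigma^0_3$ catalogue, and TxtBC and TxtEx$^*$ have no $\Sigma^0_4$ catalogues. The last two criteria have computably isomorphic index sets, yet each admits a $c.e.$ catalogue in a setting where the other does not even admit a $\Sigma^0_4$ one.

Apart from~\cite{beros}, the closest earlier work concerns prudent learners, which learn every set they conjecture. Fulk~\cite{fulk} showed that TxtEx-learners can be made prudent, and Jain, Stephan and Ye~\cite{jsy} showed that TxtBC-learners can be made prudent effectively. These theorems place a learnable family inside a learnable $u.c.e.$ family, but they do not control which sets are added. Our positive results modulo finite sets develop their ideas. Baliga, Case and Jain~\cite{bcj} study a different effectivity problem, that of computing a learner from a code for a family. One level down, our question has a classical answer due to Yates~\cite{yates}: a family of $c.e.$ sets containing all finite sets is $u.c.e.$ exactly when its index set is $\Sigma^0_3$.

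After the preliminaries, each section establishes one row of the table. For background we refer to Jain \textit{et al.}~\cite{stl} and Soare~\cite{soare}.

\section{Preliminaries}

The $i^{th}$ \emph{column} of $W_e$ is $F^e_i=\{y:\langle i,y\rangle\in W_e\}$, and $F^e_{i,s}$ is the finite part of it enumerated by stage $s$. The family coded by $e$ is the set $\F_e$ of nonempty columns. We always discard the empty set from a family, since it has no enumeration. A family is \emph{indexed} if it has a code $e$ with $W_e$ computable. Note that a $c.e.$ selection of sets from a uniformly computable sequence forms an indexed family.

An enumeration of $L$ is a function from $\N$ onto $L$. The set of entries of a string $\sigma$ is $\content(\sigma)$, and $\sigma$ is \emph{over} $L$ if $\content(\sigma)\subseteq L$. We write $D^{\leq t}$ for the set of strings over $D$ of length at most $t$. Strings are compared in a fixed computable ordering of type $\omega$. We write $L=^*L'$ if the symmetric difference of $L$ and $L'$ is finite. A \emph{learner} is a total computable function on strings.

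\begin{Definition}[\cite{gold,cl,ow}]
Let $f$ be an enumeration of $L$ and let $h_t=M(f\upharpoonright t)$. The learner $M$ succeeds on $f$ in the sense of
\begin{enumerate}
\item TxtFin, if some $h_t$ differs from the placeholder `?' and the first such $h_t$ satisfies $W_{h_t}=L$;
\item TxtEx, if $h=\lim_t h_t$ exists and $W_h=L$;
\item TxtBC, if $W_{h_t}=L$ for almost all $t$;
\item TxtEx$^*$, if $h=\lim_t h_t$ exists and $W_h=^*L$.
\end{enumerate}
It \emph{learns} $L$ if it succeeds on every enumeration of $L$, and it learns a family if it learns each member.
\end{Definition}

TxtFin-learnability implies TxtEx-learnability, which implies the other two. Finite families of $c.e.$ sets, and arbitrary families of finite sets, are TxtEx-learnable. By delaying the outputs of partial machines, we fix a uniformly computable list $M_0,M_1,\ldots$ of total learners such that each TxtEx$^*$-learnable family is TxtEx$^*$-learned by some $M_m$.

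A nonempty string $\sigma$ over $L$ is \emph{stabilizing} for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$. For $M=M_m$ and $L=F^e_i$, this is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition. We use the locking sequence theorem in its standard forms.

\begin{Theorem}[Blum and Blum~\cite{bb}; see~\cite{stl}]\label{lock}
Let $L$ be nonempty.
\begin{enumerate}
\item If $M$ TxtEx$^*$-learns $L$, then some string is stabilizing for $M$ on $L$, and every such string $\sigma$ satisfies $W_{M(\sigma)}=^*L$.
\item If $M$ TxtBC-learns $L$, then there is a $\sigma$ over $L$ such that $W_{M(\sigma\tau)}=L$ for all $\tau$ over $L$.
\end{enumerate}
\end{Theorem}

Call $\F$ \emph{tame} if each $L\in\F$ has a finite subset $D$ such that $L'=^*L$ whenever $L'\in\F$ and $D\subseteq L'\subseteq L$. This is the anomalous form of Angluin's tell-tale condition~\cite{angluin,bcj}. By Theorem~\ref{lock}, a family learnable under any of the four criteria is tame.

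The following example, which goes back to~\cite{gold} and~\cite{fulk}, is used in Theorems~\ref{modUp} and~\ref{exLow}.

\begin{example}\label{init}
Let $\INIT=\{[0,k]:k\in\N\}$. The family $\INIT\cup\{\N\}$ is not tame. On the other hand, suppose that $\N\notin\F$ and that $M$ learns $\F$ in the sense of TxtEx, TxtBC or TxtEx$^*$. Then $\F\cup\INIT$ is learnable in the same sense. The new learner outputs a canonical code for $\content(\sigma)$ when this set is in $\INIT$, and outputs $M(\sigma)$ otherwise. On an enumeration of a set outside $\INIT\cup\{\N\}$, the first clause applies only finitely often.
\end{example}

Next come three elementary lemmas. The first two serve the upper bounds, where we guess the answers of an oracle and arrange that wrong guesses do no harm. The third serves the lower bounds.

\begin{Lemma}\label{guess}
Let $k\geq 1$ and let $Z$ be $c.e.$ in $A\oplus\emptyset^{(k)}$. There is an $A$-$c.e.$ set $U$ of pairs $(z,\theta)$, where $\theta$ is a $\Pi^0_k$ sentence, such that $z\in Z$ if and only if $(z,\theta)\in U$ for some true $\theta$.
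\end{Lemma}

\begin{proof}
Using $A$, search for finite lists of answers about $\emptyset^{(k)}$ that would cause $z$ to be enumerated. The correctness of such a list is a $\Sigma^0_{k+1}$ sentence $(\exists v)\theta_v$. Put all the pairs $(z,\theta_v)$ into $U$.
\end{proof}

\begin{Lemma}\label{ops}
The following can be done uniformly.
\begin{enumerate}
\item Given $e$ and a $\Pi^0_2$ sentence $\theta$, find a code for a family that is $\F_e$ if $\theta$ is true, and is a finite family of finite sets otherwise.
\item Given $e$ and a $\Sigma^0_2$ set $P$, find codes for $\{F^e_i:i\in P\}\cup\{\N\}$ and for $\{F^e_i:i\in P\}\cup\INIT$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (1), write $\theta$ as $(\forall k)\theta_k$ with $\theta_k$ in $\Sigma^0_1$, and enumerate $W_{e,k}$ once $\theta_0,\ldots,\theta_k$ have been verified.

For (2), write $P=\{i:(\exists v)(\forall s)R(i,v,s)\}$ with $R$ computable. Column $\langle i,v\rangle$ copies $F^e_i$ until the witness $v$ is refuted by some $s$. If that happens, the column is completed to $\N$, or to a member of $\INIT$, respectively. Further columns list $\N$, or all of $\INIT$.
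\end{proof}

\begin{Lemma}\label{cert}
Let $S$ be $c.e.$ in $A$, let $X$ be $\Pi^0_l$-complete, and let $R$ be $\Sigma^0_{k+1}$. If
$$x\in X\leftrightarrow(\exists n\in S)R(x,n)$$
for all $x$, then $\emptyset^{(l)}\leq_T A\oplus\emptyset^{(k)}$.
\end{Lemma}

\begin{proof}
The set $X$ is $c.e.$ in $A\oplus\emptyset^{(k)}$. Hence so is every $\Pi^0_l$ set, and so is every $\Sigma^0_{l+1}$ set. This includes both $\emptyset^{(l)}$ and its complement.
\end{proof}

We shall apply Lemma~\ref{cert} to
$$X_3=\{x:(\forall j)(F^x_j\mbox{ is finite})\}\quad\mbox{and}\quad X_4=\{x:(\forall j)(F^x_j\mbox{ is cofinite})\}.$$
These are $\Pi^0_3$-complete and $\Pi^0_4$-complete, since finiteness is $\Sigma^0_2$-complete and cofiniteness is $\Sigma^0_3$-complete.

The families built for the lower bounds are divided into disjoint \emph{regions}. Region $r$ is $\{\langle r,v\rangle:v\in\N\}$. It consists of the elements $r\otimes y=\langle r,2y\rangle$ and the \emph{markers} $\mu_r(a,b)=\langle r,2\langle a,b\rangle+1\rangle$. We put
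$$r\otimes L=\{r\otimes y:y\in L\},\qquad T_r=r\otimes\N,\qquad B_{r,y}=r\otimes[0,y).$$
Each set we build lies within one region, which a learner can read off from its first datum.

We can now define the objects of the paper.

\begin{Definition}\label{catDef}
Let $I$ be a learning criterion and let $S\subseteq\N$.
\begin{enumerate}
\item $S$ is a \emph{catalogue} for $I$ if $\{\F_n:n\in S\}$ is the collection of all $I$-learnable $u.c.e.$ families.
\item $S$ is a \emph{catalogue modulo finite sets} for $I$ if $\F_n$ is $I$-learnable for each $n\in S$, and every $I$-learnable $u.c.e.$ family has the same infinite members as $\F_n$ for some $n\in S$.
\item $S$ is an \emph{indexed catalogue} for $I$ if $\{\F_n:n\in S\}$ is the collection of all $I$-learnable indexed families.
\end{enumerate}
We say that $A$ \emph{enumerates} $S$ if $S$ is $c.e.$ in $A$.
\end{Definition}

The entries of an indexed catalogue are $\Sigma^0_1$ codes. One cannot ask for a $c.e.$ list of decision procedures instead, since the one-member families would then yield a uniformly computable list of all nonempty computable sets.

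\section{TxtFin-Learning}

For finite learning no oracle is needed. The proof uses characteristic sets, as in the characterizations of Mukouchi~\cite{muk} and Lange and Zeugmann~\cite{lz}. We enumerate a family in such a way that it is learnable wherever the enumeration stops.

\begin{Theorem}\label{fin}
TxtFin has $c.e.$ catalogues of all three kinds.
\end{Theorem}

\begin{proof}
Every nonempty $u.c.e.$ family has a code $e$ with no empty columns, and $W_e$ can be taken computable if the family is indexed. Suppose $M$ TxtFin-learns such an $\F_e$. For each $i$, search for a nonempty string over $F^e_i$ along which $M$ makes a conjecture, and let $D_i$ be its content. Then
\begin{equation}\label{char}
D_i\subseteq F^e_i\qquad\mbox{and}\qquad D_i\subseteq F^e_l\rightarrow F^e_i=F^e_l,
\end{equation}
because in the second situation the string begins enumerations of both sets.

Now take any $e$, any partial computable sequence $(D_i)$ of nonempty finite sets given by canonical indices, and any sentence $\theta=(\forall k)\theta_k$ with $\theta_k$ in $\Sigma^0_1$. We build columns $P_0,P_1,\ldots$ in consecutive steps.

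\medskip
\textbf{Step k:} Wait until $\theta_k$ is verified and $D_k$ is defined. Search for finite sets $P^k_0,\ldots,P^k_k$ such that, for all $i,l\leq k$,
$$D_i\cup F^e_{i,k}\cup P^{k-1}_i\subseteq P^k_i\subseteq F^e_i\qquad\mbox{and}\qquad D_i\subseteq P^k_l\rightarrow P^k_i=P^k_l.$$
Here $P^{k-1}_k=\emptyset$. When such sets are found, enumerate $P^k_i$ into $P_i$ for each $i\leq k$.

\medskip
\textbf{Verification:} Whether finitely or infinitely many steps finish, the nonempty columns satisfy $D_i\subseteq P_i$, and $D_i\subseteq P_l$ implies $P_i=P_l$. The family is therefore TxtFin-learned by waiting for an $i$ such that step $i$ has finished and $D_i$ has appeared in the data, and then conjecturing $P_i$.

If all steps finish, then $\theta$ is true and the family is $\F_e$. Otherwise it is a finite family of finite sets. If \eqref{char} holds for all $i,l$ and $\theta$ is true, then all steps do finish, since $P^k_i=F^e_i\cap[0,b]$ is a solution for large $b$. The empty family is obtained when $D_0$ is undefined.

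Taking $\theta$ to be a fixed true sentence and varying the other parameters gives a catalogue, which is also a catalogue modulo finite sets. Taking instead all sentences of the form ``$W_d$ is the complement of $W_e$'' gives an indexed catalogue.
\end{proof}

\section{TxtEx-Learning}

We begin with three upper bounds, stated so that they can be reused in later sections. In these, $I$ is any of TxtEx, TxtBC and TxtEx$^*$, and $Z_I$ is the set of $e$ such that $\F_e$ is $I$-learnable. From~\cite{beros} we use only that $Z_I$ is $\Sigma^0_4$ for TxtEx and $\Sigma^0_5$ for the other two. For TxtEx, then, $Z_I$ is $c.e.$ in $\emptyset'''$, and the three theorems give the positive half of its row.

\begin{Theorem}\label{exactUp}
If $Z_I$ is $c.e.$ in $A\oplus\emptyset''$, then $A$ enumerates a catalogue for $I$.
\end{Theorem}

\begin{proof}
Take $U$ from Lemma~\ref{guess} and apply Lemma~\ref{ops}(1) to each $(e,\theta)\in U$. The true sentences produce exactly the $I$-learnable families. The false ones produce finite families of finite sets, which are also $I$-learnable.
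\end{proof}

For the other two kinds of catalogue we can tolerate a wrong $\Pi^0_3$ guess. Given $\theta=(\forall i)\theta_i$ with $\theta_i$ in $\Sigma^0_2$, let
$$P_\theta=\{i:\theta_0\wedge\dots\wedge\theta_i\}.$$
This $\Sigma^0_2$ set is $\N$ if $\theta$ is true, and is a finite initial segment otherwise.

\begin{Theorem}\label{modUp}
If $Z_I$ is $c.e.$ in $A\oplus\emptyset'''$, then $A$ enumerates a catalogue modulo finite sets for $I$.
\end{Theorem}

\begin{proof}
Take $U$ from Lemma~\ref{guess}. For $(e,\theta)\in U$ and $l\in\N$, let $\theta[l]$ be the $\Pi^0_3$ sentence $\theta\wedge(F^e_l=\N)$. Using Lemma~\ref{ops}(2), list codes for the families
$$\G=\{F^e_i:i\in P_\theta\wedge F^e_i\neq\N\}\cup\INIT\quad\mbox{and}\quad\G_l=\{F^e_i:i\in P_{\theta[l]}\}\cup\{\N\}.$$

The first part of $\G$ omits $\N$, and it is either a finite family or a subfamily of an $I$-learnable family. By Example~\ref{init}, $\G$ is $I$-learnable. If $\theta[l]$ is true, then $\G_l=\F_e$ and $e\in Z_I$. If it is false, then $\G_l$ is finite. So every listed family is $I$-learnable.

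Given $e\in Z_I$, choose a true $\theta$ with $(e,\theta)\in U$. If $\N\notin\F_e$, then $\G=\F_e\cup\INIT$. Otherwise $\G_l=\F_e$ for some $l$.
\end{proof}

In an indexed catalogue we may not add any sets. A discarded column is instead merged into the first member of the family that contains it. When the guess is wrong, this leaves a family that can be learned, apart from finitely many members, by Gold's method of identification by enumeration.

\begin{Theorem}\label{indUp}
Suppose $Z$ is a set of pairs, $c.e.$ in $A\oplus\emptyset'''$, such that $(e,d)\in Z\leftrightarrow e\in Z_I$ whenever $W_d$ is the complement of $W_e$. Then $A$ enumerates an indexed catalogue for $I$. In particular, this holds if $Z_I$ is $c.e.$ in $A\oplus\emptyset'''$.
\end{Theorem}

\begin{proof}
Take $U$ from Lemma~\ref{guess} for $Z$. For each $((e,d),\theta)\in U$ we build a family $\G$. Write $L_i=F^e_i$.

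Column $\langle j,v\rangle$ copies $L_j$ until $v$ is refuted as a witness to $j\in P_\theta$. Let $D$ be the content of the column at that moment. If $D$ is empty, the column stays empty. Otherwise, treating $W_d$ as the complement of $W_e$, compute the least $i$ with $D\subseteq L_i$. If this computation returns $i$, the column copies $L_i$ from then on.

Apply Lemma~\ref{ops}(1) to $\G$ and the $\Pi^0_2$ sentence ``$W_d$ is the complement of $W_e$'', and list the resulting code. If the sentence is false, we have listed a finite family of finite sets, which is indexed and $I$-learnable. Assume that it is true. Then we have listed
$$\G=\{L_j:j\in P_\theta\}\cup\{L_i:i\in Q\},$$
where $Q$ is the $c.e.$ set of returned values. Observe that $L_i\not\subseteq L_j$ whenever $i\in Q$ and $j<i$.

\textit{Case 1:} $\theta$ is true. Then $\G=\F_e$, which is indexed and $I$-learnable. Every indexed $I$-learnable family arises in this way.

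\textit{Case 2:} $\theta$ is false, so that $P_\theta=[0,w)$ for some $w$. Since $[0,w)\cup Q$ is $c.e.$, $\G$ is indexed. We describe a TxtEx-learner, which knows $w$ and the inclusions among $L_0,\ldots,L_{w-1}$. On input $\sigma$, call $j$ \emph{consistent} if $\content(\sigma)\subseteq L_j$. If some $j<w$ is consistent, output a fixed code for $L_j$, where $j$ is least such that $L_j$ is minimal under inclusion among the consistent sets with index below $w$. Otherwise output a fixed code for $L_i$, where $i\leq|\sigma|$ is the least consistent index, or output $0$ if there is none.

If the target is $L_j$ with $j<w$, the consistent indices below $w$ are eventually those of the supersets of $L_j$, so the learner converges to a code for $L_j$. If the target is $L_i$ with $i\in Q$ and $i\geq w$, then eventually no $j<i$ is consistent, and the learner converges to a code for $L_i$.
\end{proof}

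We turn to the lower bound. The difficulty is that we have no control over the code by which a catalogue names our family. The following module forces that code to reveal which of its columns copy ours. Waiting for an opposing enumeration to copy a marked finite set before extending it is a standard device in the theory of numberings; see, for example,~\cite{gon}.

A \emph{module} is specified by a region $r$, a code $n$ called the \emph{opponent}, a $c.e.$ set called the \emph{clock}, and a $u.c.e.$ sequence $L_0,L_1,\ldots$ with increasing finite approximations $L_{i,k}$. For $i\leq k$, let
$$P^k_i=(r\otimes L_{i,k})\cup\{\mu_r(l,j):j\leq l\leq k-2\}\cup\{\mu_r(l,i):i\leq l\leq k\}.$$
Thus old markers are shared, while those of levels $k-1$ and $k$ are private. The sets $P^k_i$ increase with $k$, and their union is
$$\widehat L_i=(r\otimes L_i)\cup K_r,\qquad\mbox{where } K_r=\{\mu_r(l,j):j\leq l\}.$$
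Step $0$ begins at once. Step $k>0$ begins when step $k-1$ has finished and $k$ elements have appeared in the clock.

\medskip
\textbf{Step k:} Numbers $c_0,\ldots,c_{k-1}$ have already been chosen. For each $i\leq k$, enumerate $P^k_i$ into the $i^{th}$ set of the module. Search for $c_k$ and $s>k$ such that
$$F^n_{c_i,s}=P^k_i\quad\mbox{for all } i\leq k.$$
The step finishes when they are found.

\medskip
If step $k$ is the last to begin, the module produces the finite sets $P^k_0,\ldots,P^k_k$. If every step begins, it produces the sets $\widehat L_i$. Call the module \emph{responsive} if every step that begins also finishes. This is a $\Pi^0_2$ property of its parameters.

\begin{Lemma}\label{module}
Every module has the following properties.
\begin{enumerate}
\item If the members of $\F_n$ that meet region $r$ are exactly the sets produced by the module, then the module is responsive.
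\item If the module is responsive and its clock is infinite, then $\widehat L_i\in\F_n$ for all $i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (1), suppose that step $k$ begins and never finishes. For $i<k$, the column $F^n_{c_i}$ includes $P^{k-1}_i$ and so contains $\mu_r(k-1,i)$. Among $P^k_0,\ldots,P^k_k$, only $P^k_i$ contains that marker. Hence $F^n_{c_i}=P^k_i$. Some column of $W_n$ also equals $P^k_k$. All these sets are finite, so the search succeeds for large $s$, a contradiction.

Under the hypotheses of (2), every step finishes. For each $k\geq i$ there is then an $s>k$ with $F^n_{c_i,s}=P^k_i$. Hence $F^n_{c_i}=\widehat L_i$.
\end{proof}

The next theorem applies in particular to every catalogue for TxtEx, and so completes the row.

\begin{Theorem}\label{exLow}
Suppose that $S$ is $c.e.$ in $A$, that $\F_n$ is tame for all $n\in S$, and that every $u.c.e.$ family of finite sets has a code in $S$. Then $\emptyset'''\leq_T A\oplus\emptyset''$.
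\end{Theorem}

\begin{proof}
Let $L_0=\N$ and $L_{i+1}=[0,i]$. Given $x$, run a module for this sequence in each region $\langle n,j\rangle$, with opponent $n$ and clock $F^x_j$. Let $\G_x$ be the $u.c.e.$ family of all sets produced. Let $R(x,n)$ be the $\Pi^0_2$ statement that all the modules with opponent $n$ are responsive.

If $x\in X_3$, every clock is finite, so $\G_x$ consists of finite sets. Hence $\G_x=\F_n$ for some $n\in S$, and $R(x,n)$ holds by Lemma~\ref{module}(1).

Suppose that $x\notin X_3$ and $R(x,n)$ holds. Some module with opponent $n$ has an infinite clock. By Lemma~\ref{module}(2), $\F_n$ contains all its sets $\widehat L_i$. Every finite subset of $\widehat L_0$ lies in some $\widehat L_{i+1}$, which is a subset of $\widehat L_0$ omitting infinitely many of its elements. So $\F_n$ is not tame, and $n\notin S$.

Lemma~\ref{cert} now gives the conclusion.
\end{proof}

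The learners in Theorem~\ref{indUp} were not obtained uniformly. This cannot be avoided: the learnable indexed families can be listed, but not together with their learners.

\begin{Theorem}\label{nonuniform}
Let $U$ be a $c.e.$ set of pairs $\langle n,m\rangle$ such that $M_m$ TxtEx$^*$-learns $\F_n$. Then some TxtEx-learnable indexed family differs from $\F_n$ for all $\langle n,m\rangle\in U$.
\end{Theorem}

\begin{proof}
For each $r=\langle n,m\rangle\in U$, put $T_r$ into $\G$ and wait for a column $F^n_a$ to meet $T_r$. As $M_m$ learns this column, there is a least stabilizing string for $M_m$ on $F^n_a$. It can be found using $\emptyset'$, so we can compute a sequence of nonempty strings converging to it. For each of the finitely many distinct strings $\sigma$ in this sequence, search for one $y$ such that $\content(\sigma)\subseteq B_{r,y}$ and $r\otimes y\in F^n_a$. If one is found, put $B_{r,y}$ into $\G$.

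The family $\G$ is indexed and has finitely many members in each region. It is TxtEx-learned by conjecturing the content of the data if that set has already been put into $\G$, and the appropriate $T_r$ otherwise.

Suppose $\G=\F_n$, where $r=\langle n,m\rangle\in U$. Then $a$ is found and $F^n_a\in\G$. A set $B_{r,y}$ enters $\G$ only if it omits an element of $F^n_a$, so $F^n_a=T_r$. The search therefore succeeds for the limiting string $\sigma$. This string is stabilizing on both $T_r$ and a finite member of $\F_n$, contrary to Theorem~\ref{lock}(1).
\end{proof}

\section{TxtBC-Learning}

The index set for TxtBC is $c.e.$ in $\emptyset^{(4)}$, so Theorems~\ref{exactUp} and~\ref{indUp} give the first and third upper bounds in its row. For the second we must improve on Theorem~\ref{modUp} and dispense with the oracle altogether.

An \emph{array} is a uniformly $c.e.$ collection of sets $H(D,t)$, where $D$ is a finite set and $t\in\N$. A \emph{key} for $L$ is a pair $(E,u)$, with $E$ a nonempty finite subset of $L$, such that $H(D,t)=L$ whenever $E\subseteq D\subseteq L$ and $t\geq u$. The following lemma restates the known fact that TxtBC-learners can be made partially set-driven; see~\cite{kss} and the references there. We include the argument for completeness.

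\begin{Lemma}\label{keys}
For every TxtBC-learnable family there is an array with respect to which each member has a key.
\end{Lemma}

\begin{proof}
Let $M$ learn the family. Given $D$ and $t$, let $H^-_\sigma$ be the intersection, and $H^+_\sigma$ the union, of the sets $W_{M(\sigma\tau)}$ for $\tau\in D^{\leq t}$. With $\sigma$ and $\rho$ ranging over $D^{\leq t}$, put
$$H(D,t)=\bigcup_\sigma\Big(H^-_\sigma\cap\bigcap_{\rho<\sigma}H^+_\rho\Big).$$

Let $L$ be a member of the family and take $\sigma_0$ from Theorem~\ref{lock}(2). For each $\rho<\sigma_0$ over $L$, choose $\tau_\rho$ over $L$ with $W_{M(\rho\tau_\rho)}=L$. Choose a nonempty finite $E\subseteq L$ and a number $u$ so that $E^{\leq u}$ contains $\sigma_0$ and all the $\tau_\rho$.

Suppose $E\subseteq D\subseteq L$ and $t\geq u$. Then $H^-_{\sigma_0}=H^+_{\sigma_0}=L$, and $H^-_\rho\subseteq L\subseteq H^+_\rho$ for $\rho<\sigma_0$. Hence the term for $\sigma_0$ in the union equals $L$, and all earlier and later terms are subsets of $L$.
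\end{proof}

Being a key is a $\Pi^0_2$ property, so a wrong guess at a key leaves a finite set behind. Too many such sets could destroy the learnability of an infinite member. We prevent this by letting each correct guess absorb the leftovers of later guesses that would interfere with it. The result should be compared with the effective prudence theorem of~\cite{jsy}. The additional requirement here is that no infinite set be added to a prescribed family.

\begin{Theorem}\label{bcMod}
TxtBC has a $c.e.$ catalogue modulo finite sets.
\end{Theorem}

\begin{proof}
From $e$ and an array $H$ we compute a code for a TxtBC-learnable family $\G$. It will consist of the members of $\F_e$ that have keys, together with some finite sets. By Lemma~\ref{keys}, the set of these codes is the required catalogue.

Number all triples $(i,E,u)$ with $E$ finite and nonempty. Write $(i_p,E_p,u_p)$ for the $p^{th}$ triple and $L_p$ for $F^e_{i_p}$. Call $p$ \emph{good} if $(E_p,u_p)$ is a key for $L_p$. As this is $\Pi^0_2$, there is a computable relation ``$p$ acts at stage $s$'' which holds for infinitely many $s$ exactly when $p$ is good. Let $Y_{p,s}=F^e_{i_p,s'}$, where $s'\leq s$ is the last stage at which $p$ acted, and let $Y_{p,s}=\emptyset$ if there is no such stage. Then $Y_p=\bigcup_s Y_{p,s}$ equals $L_p$ if $p$ is good, and is finite otherwise.

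Say that $p$ \emph{displaces} $q$ at stage $s$ if $p<q$, $p$ acts at stage $s$, and
$$E_p\subseteq Y_{q,s}\subseteq Y_{p,s}.$$
Call $q$ \emph{stable} if it is displaced at only finitely many stages. For each pair $(q,s_0)$ we create a column that starts to \emph{follow} $q$ at stage $s_0$.

\medskip
\textbf{Stage s:} A column following $q$ enumerates $Y_{q,s}$. If $q$ is displaced at stage $s$, the column then switches to following the least $p$ that displaces $q$.

\medskip
\textbf{Verification:} The number followed by a column can only decrease, so it settles on a stable value. At each switch, the content of the column is included in the new set it follows. Conversely, a stable $q$ is followed forever by any column that starts following it late enough. The family we have built is therefore
$$\G=\{Y_q:q\mbox{ is stable}\}.$$
In particular, each infinite member of $\G$ is $L_q$ for some good $q$.

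Let $L\in\F_e$ have a key, and let $q$ be the least good number with $L_q=L$. If $q$ is not stable, then a single $p<q$ displaces it infinitely often. This $p$ is good and $E_p\subseteq L\subseteq L_p$. For large $t$, the two keys give
$$L=H(E_p\cup E_q,t)=L_p,$$
contrary to the choice of $q$. So $q$ is stable and $L\in\G$.

Next we claim that, for good $p$, only finitely many finite sets $D\in\G$ satisfy $E_p\subseteq D\subseteq L_p$. Indeed, suppose that $q>p$, that $Y_q$ is finite, and that $E_p\subseteq Y_q\subseteq L_p$. Then $p$ displaces $q$ whenever it acts at a sufficiently late stage. So every such $D$ is among $Y_0,\ldots,Y_p$.

It remains to learn $\G$. On an input with content $D$ and length $t$, consider the $\Pi^0_1$ condition
\begin{quote}
one of the first $t$ columns of our construction has content exactly $D$ at every stage $s\geq t$.
\end{quote}
The learner outputs a code for the set that is $D$ if this condition holds and $D\cup H(D,t)$ if it fails. That set is $c.e.$ uniformly in $D$ and $t$.

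On an enumeration of a finite member of $\G$, eventually $D$ is that member and the condition holds. On an enumeration of an infinite member $L_p$, with $p$ good, eventually $E_p\subseteq D\subseteq L_p$ and $t\geq u_p$. Since $D$ grows without bound, the claim shows that eventually $D\notin\G$. From then on the condition fails, and the conjectured set is $D\cup H(D,t)=L_p$.
\end{proof}

We now prove the two lower bounds. The first applies to catalogues for TxtBC and for TxtEx$^*$ alike.

\begin{Theorem}\label{bcLow}
Suppose that $S$ is $c.e.$ in $A$ and that $\F_n$ is tame for all $n\in S$. Suppose also that every $u.c.e.$ family which is both TxtBC-learnable and TxtEx$^*$-learnable has a code in $S$. Then $\emptyset^{(4)}\leq_T A\oplus\emptyset''$.
\end{Theorem}

\begin{proof}
Given $x$, run a module in each region $r=\langle n,j\rangle$, with opponent $n$, clock $\N$, and the sequence
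$$L_0=\N,\qquad L_{i+1}=F^x_j\cup[0,i].$$
Let $\G_x$ be the family of all sets produced. Let $R(x,n)$ be the $\Pi^0_2$ statement that all the modules with opponent $n$ are responsive.

Suppose $x\in X_4$. We show that $\G_x$ is learnable under both criteria. Let the target lie in region $r=\langle n,j\rangle$.

The TxtEx$^*$-learner outputs a fixed code for the union of the sets produced in region $r$. If only finitely many steps begin there, this union and the target are both finite. Otherwise the union is $\widehat L_0$, which is a finite variant of every $\widehat L_i$ because $F^x_j$ is cofinite.

The TxtBC-learner, on input $\sigma$, conjectures a set that enumerates $\content(\sigma)$ and, if step $|\sigma|$ of the module ever begins, also enumerates $(r\otimes F^x_j)\cup K_r$. If only finitely many steps begin, the target is finite, and almost all conjectures are just the content of the data. Otherwise the target consists of $(r\otimes F^x_j)\cup K_r$ and finitely many further elements. The conjectures are correct once these have appeared.

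Hence $\G_x=\F_n$ for some $n\in S$, and $R(x,n)$ holds by Lemma~\ref{module}(1).

Now suppose that $x\notin X_4$ and $R(x,n)$ holds. Choose $j$ with $F^x_j$ coinfinite. By Lemma~\ref{module}(2), $\F_n$ contains all the sets $\widehat L_i$ of region $\langle n,j\rangle$. The sets $\widehat L_{i+1}$ increase to $\widehat L_0$, and each omits infinitely many of its elements. So $\F_n$ is not tame and $n\notin S$. Apply Lemma~\ref{cert}.
\end{proof}

This settles the catalogue problem for all more liberal criteria that imply tameness. Examples are behaviorally correct learning with finitely many anomalies, and anomalous learning by noncomputable learners.

\begin{Corollary}\label{general}
Let $\mathfrak C$ be a collection of tame $u.c.e.$ families that contains all those which are both TxtBC-learnable and TxtEx$^*$-learnable. Then $\mathfrak C=\{\F_n:n\in S\}$ for some $A$-$c.e.$ set $S$ if and only if $\{e:\F_e\in\mathfrak C\}$ is $c.e.$ in $A\oplus\emptyset''$.
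\end{Corollary}

\begin{proof}
The proof of Theorem~\ref{exactUp} gives one direction. Conversely, given $S$, Theorem~\ref{bcLow} shows that $A\oplus\emptyset''$ decides the $\Pi^0_4$ relation $\F_e=\F_n$. It can therefore enumerate all $e$ such that $\F_e=\F_n$ for some $n\in S$.
\end{proof}

The modules need not produce an indexed family. For the indexed lower bound we use the idea of Theorem~\ref{nonuniform}: a proper subset of $T_r$ is admitted only after a chosen column of the opponent has outgrown it.

\begin{Theorem}\label{bcIndLow}
If $A$ enumerates an indexed catalogue for TxtBC, then $\emptyset^{(4)}\leq_T A\oplus\emptyset'''$.
\end{Theorem}

\begin{proof}
Let $S$ be the catalogue and fix $x$. For $r=\langle n,j\rangle$, let $a_r$ be the index of the first column of $W_n$ seen to meet $T_r$, if there is one. For $y>0$, let
$$V_{r,y}=B_{r,y}\cup\{\mu_r(y,s):y\mbox{ enters }F^x_j\mbox{ exactly at stage }s\}.$$
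Let $\G_x$ consist of all the sets $T_r$, and of those $V_{r,y}$ for which $a_r$ is defined and $r\otimes y\in F^n_{a_r}$. This is a $c.e.$ selection from a uniformly computable sequence, so $\G_x$ is indexed.

Let $R(x,n)$ state that, for every $j$ and with $r=\langle n,j\rangle$,
$$a_r\mbox{ is defined}\ \wedge\ F^n_{a_r}=T_r\ \wedge\ (\forall y>0)(y\in F^x_j\vee B_{r,y}\in\F_n).$$
Membership of a given finite set in $\F_n$ is $\Sigma^0_2$, so $R$ is $\Pi^0_3$.

Suppose $x\in X_4$. We define a learner on data with content $D$ in region $r=\langle n,j\rangle$. If $D$ contains a marker, conjecture $D$. Otherwise let $y$ be least with $D\subseteq B_{r,y}$, and conjecture the set that enumerates $D$ and, if $y$ appears in $F^x_j$, all of $T_r$. This learns each $V_{r,y}$, since that set contains a marker exactly when $y\in F^x_j$. On an enumeration of $T_r$, the number $y$ tends to infinity and so eventually stays in $F^x_j$. Thus $\G_x$ is TxtBC-learnable, and $\G_x=\F_n$ for some $n\in S$.

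For this $n$ and any $r=\langle n,j\rangle$, the column $F^n_{a_r}$ exists and belongs to $\G_x$. It is not one of the admitted sets $V_{r,y}$, since each of these omits the element $r\otimes y$ of $F^n_{a_r}$. So $F^n_{a_r}=T_r$. Consequently every $V_{r,y}$ is admitted, and $R(x,n)$ holds.

If $x\notin X_4$ and $R(x,n)$ holds, then for some $r$ the family $\F_n$ contains $T_r$ and infinitely many of the sets $B_{r,y}$. It is not tame, so $n\notin S$. Apply Lemma~\ref{cert}.
\end{proof}

\section{TxtEx$^*$-Learning}

Theorems~\ref{exactUp} and~\ref{bcLow} give the first entry of the last row, and Theorem~\ref{modUp} gives the upper bound in the second. We first prove the third entry. For indexed families, correctness up to finitely many errors can be tested by comparing members with each other, and this saves a quantifier. Related characterizations in terms of tell-tales appear in~\cite{lgz}.

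\begin{Theorem}\label{starInd}
TxtEx$^*$ has a $c.e.$ indexed catalogue.
\end{Theorem}

\begin{proof}
Suppose $W_d$ is the complement of $W_e$. We claim that $\F_e$ is TxtEx$^*$-learnable if and only if there is an $m$ such that
\begin{enumerate}
\item every nonempty $F^e_i$ has a stabilizing string for $M_m$, and
\item if a string is stabilizing for $M_m$ on both $F^e_i$ and $F^e_j$, then $F^e_i=^*F^e_j$.
\end{enumerate}

Necessity follows from Theorem~\ref{lock}(1). For sufficiency, define a learner on inputs with content $D$ and length $t$ as follows. Find the least nonempty $\sigma\in D^{\leq t}$ such that $M_m(\sigma\tau)=M_m(\sigma)$ for all $\tau\in D^{\leq t}$. Then find the least $j\leq t$ such that $\sigma$ is over $F^e_j$ and $M_m(\sigma\tau)=M_m(\sigma)$ for all $\tau\in(F^e_j\cap[0,t])^{\leq t}$. Output a fixed code for $F^e_j$, or $0$ if either search fails.

On an enumeration of $F^e_i$, the string $\sigma$ converges to the least stabilizing string on $F^e_i$, which exists by (1). The number $j$ then converges to the least index of a column on which that string is stabilizing. By (2), the final conjecture is a finite variant of $F^e_i$. This proves the claim.

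Using $d$, we can express $F^e_i=^*F^e_j$ by the $\Sigma^0_2$ formula
$$(\exists b)(\forall y>b)\big(y\notin(F^e_i\cap F^d_j)\cup(F^e_j\cap F^d_i)\big).$$
With this reading, (1) and (2) are $\Pi^0_3$. The set $Z$ of pairs $(e,d)$ for which some $m$ satisfies them is therefore $c.e.$ in $\emptyset'''$, and Theorem~\ref{indUp} applies with $A=\emptyset$.
\end{proof}

Finally, we show that Theorem~\ref{bcMod} has no analogue for TxtEx$^*$. A catalogue modulo finite sets may add finite members. However, it cannot place one between an infinite member and the content of a string that is stabilizing on it, and such a string can be located using $\emptyset'$. We carry out the coding in that interval.

\begin{Theorem}\label{starLow}
If $A$ enumerates a catalogue modulo finite sets for TxtEx$^*$, then $\emptyset^{(4)}\leq_T A\oplus\emptyset'''$.
\end{Theorem}

\begin{proof}
Let $S$ be the catalogue and fix $x$. We use regions $r=\langle n,m,j\rangle$. Call $(\sigma,a)$ the \emph{anchor} of $r$ if $\sigma$ is the least stabilizing string for $M_m$ on $T_r$, and $a$ is least such that
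$$\content(\sigma)\subseteq F^n_a\subseteq T_r.$$
A region has at most one anchor, and $\emptyset'$ decides whether a given pair is the anchor. For $y\in\N$, let
$$V_{r,y}=r\otimes\big(([0,y)\cup F^x_j)\setminus\{y\}\big).$$
Let $\G_x$ consist of all the sets $T_r$, and of those $V_{r,y}$ for which $r$ has an anchor $(\sigma,a)$ with $r\otimes y\in F^n_a$. The selection is $\Sigma^0_2$. Applying Lemma~\ref{ops}(2) in each region, with $T_r$ in place of $\N$, shows that $\G_x$ is $u.c.e.$

Say that a set $F$ \emph{fits} $(r,y)$ if $B_{r,y}\subseteq F\subseteq T_r\setminus\{r\otimes y\}$. For a column $F$, this is decidable from $\emptyset'$. The set $V_{r,y}$ fits $(r,y)$, and no other member of $\G_x$ does.

Let $R(x,n)$ state that there is an $m$ such that, for every $j$ and with $r=\langle n,m,j\rangle$, the following hold.
\begin{enumerate}
\item The region $r$ has an anchor.
\item If $(\sigma,a)$ is the anchor, then $F^n_a=T_r$.
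\item If $(\sigma,a)$ is the anchor and $\content(\sigma)\subseteq B_{r,y}$, then some column of $W_n$ fits $(r,y)$, and every column that fits $(r,y)$ equals $V_{r,y}$.
\end{enumerate}
Condition (1) is $\Sigma^0_2$. With $\sigma$, $a$ and $y$ universally quantified, (2) is $\Pi^0_2$ and (3) is $\Pi^0_3$. So $R$ is $\Sigma^0_4$.

Suppose $x\in X_4$. Each member of $\G_x$ in region $r$ is then a finite variant of $T_r$. Thus $\G_x$ consists of infinite sets, and it is TxtEx$^*$-learned by conjecturing the appropriate $T_r$. Choose $n\in S$ such that the infinite members of $\F_n$ are exactly the members of $\G_x$. Choose $m$ such that $M_m$ TxtEx$^*$-learns $\F_n$. Fix $j$ and let $r=\langle n,m,j\rangle$.

Since $T_r\in\F_n$, the region has an anchor $(\sigma,a)$, which gives (1). Suppose $F\in\F_n$ and $\content(\sigma)\subseteq F\subseteq T_r$. Then $\sigma$ is also stabilizing on $F$, so $F=^*W_{M_m(\sigma)}=^*T_r$. In particular $F$ is infinite. We have shown that
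\begin{equation}\label{between}
F\in\F_n\ \wedge\ \content(\sigma)\subseteq F\subseteq T_r\ \rightarrow\ F\in\G_x.
\end{equation}

By \eqref{between}, $F^n_a\in\G_x$. Every admitted set $V_{r,y}$ omits an element of $F^n_a$, so $F^n_a=T_r$, which gives (2). It follows that every $V_{r,y}$ belongs to $\G_x$, and hence to $\F_n$. If $\content(\sigma)\subseteq B_{r,y}$, then any column fitting $(r,y)$ lies in $\G_x$ by \eqref{between}, and so equals $V_{r,y}$. This gives (3), and $R(x,n)$ holds.

Now suppose that $x\notin X_4$ and that $m$ witnesses $R(x,n)$. Choose $j$ with $F^x_j$ coinfinite and let $r=\langle n,m,j\rangle$. By (1)--(3), $\F_n$ contains $T_r$, and contains $V_{r,y}$ for all large $y$. Each $V_{r,y}$ lies between $B_{r,y}$ and $T_r$ and omits infinitely many elements of $T_r$. So $\F_n$ is not tame and $n\notin S$. Lemma~\ref{cert} completes the proof of this theorem, and with it the proof of the Main Theorem.
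\end{proof}

\section{Conclusion}

Of the four standard criteria, only TxtFin has an effective syntax for all its $u.c.e.$ families. TxtEx acquires one if finite members are disregarded, and also if attention is restricted to indexed families. For TxtBC only the first concession is enough, and for TxtEx$^*$ only the second. In each of the five remaining cases, we have found exactly which oracles supply a catalogue.

Our catalogues name the same family many times. It would be interesting to know which of the $c.e.$ catalogues can be made free of repetitions, in the manner of a Friedberg numbering. One may also ask which oracles can list the families that are \emph{not} learnable.

\end{document}
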